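# Reasoning on DL-Lite$_\mathcal{R}$ with Exceptions on Skolem Terms: Conjunctive Queries in ASP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Justifiable exceptions add defeasible axioms to description logics. For DL-Lite$_\mathcal{R}$, Bozzato, Eiter and Serafini translate instance checking into answer set programming (ASP), provided the knowledge base is *exception safe*, i.e., no defeasible axiom can reach an unnamed individual. We strengthen this result in two ways, keeping its assumptions of normal form and unique names.

First, for exception safe knowledge bases under their semantics, we give a polynomial translation into normal programs that is sound and complete for all unions of conjunctive queries (UCQs).

Second, we let exceptions refer to Skolem terms, a variant that they left for future work. It agrees with their semantics on exception safe knowledge bases and may differ on others. For this variant the translation needs no safety condition. One fixed normal program decides instance checking after polynomial preprocessing, and every terminology and UCQ have a normal program whose rules do not depend on the data. UCQ entailment in this variant is coNP-complete without variables, ExpTime-complete with a bounded positive number of variables, coNExpTime-complete for rooted queries, and 2ExpTime-complete in general. It is coNP-complete in data complexity.

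## 1 Introduction

Many ontology axioms hold only as a rule: employees are usually paid by the hour, but supervisors are not. In the approach of justifiable exceptions (Bozzato et al. 2018), such an axiom may be overridden for an individual if the knowledge base proves that the individual violates it.

Bozzato et al. (2021), henceforth BES, apply this approach to DL-Lite$_\mathcal{R}$, the logic behind OWL QL. Their main result (Theorem 3) states that an exception safe knowledge base in normal form entails an atomic assertion iff the assertion follows from an associated normal logic program.

This result has two limitations. It does not cover conjunctive queries, which are the main use of DL-Lite$_\mathcal{R}$. Moreover, exception safety fails as soon as we add to the example that every employee has a supervisor who is an employee. The more liberal $n$-de safety of BES fails as well, since infinitely many Skolem terms reach the defeasible axiom. In their conclusion, BES suggest putting Skolem terms into exceptions and leave the consequences to be studied.

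We address both limitations with one translation. Our contributions are the following.

- In Section 3 we define the *term semantics*, in which exceptions refer to Skolem terms. We show that it agrees with the semantics of BES on exception safe knowledge bases.
- In Section 4 we prove that justification in the term semantics is local, although it is defined by consistency with an infinite theory.
- In Section 5 we give a translation into normal programs, parameterized by a depth $k$. Under the term semantics it is complete for all knowledge bases in normal form, including those with recursion and defeasible role axioms. Depth $0$ suffices for instance checking, and a depth independent of the data suffices for every UCQ. For exception safe knowledge bases a linear depth suffices, and the result holds under the semantics of BES.
- In Section 6 we determine the complexity of UCQ entailment under the term semantics. The lower bounds show that, in general, the translation cannot be polynomial unless complexity classes collapse.

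The longer proofs are in the Appendix.

## 2 Preliminaries

**Description logics and DL-Lite$_\mathcal{R}$.** We use concept names $A,B$, role names $R,S$ and individuals $a,b$. *Assertions* have the form $A(a)$ or $R(a,b)$. *Axioms in normal form* are

$$A\sqsubseteq B,\quad A\sqsubseteq\neg B,\quad \exists R\sqsubseteq A,\quad A\sqsubseteq\exists R,\quad R\sqsubseteq S,\quad \mathrm{Dis}(R,S),\quad \mathrm{Inv}(R,S),\quad \mathrm{Irr}(R).$$

The last three state that $R$ and $S$ are disjoint, that they are mutually inverse, and that $R$ is irreflexive. In examples and reductions, $R^-$ abbreviates a fresh name $R'$ with $\mathrm{Inv}(R,R')$. Likewise, $\exists R\sqsubseteq\neg A$ abbreviates $\exists R\sqsubseteq A'$ and $A'\sqsubseteq\neg A$ for a fresh $A'$.

**Queries.** A *conjunctive query* (CQ) is an existentially closed conjunction of concept and role atoms over variables and individuals. A *UCQ* is a disjunction of CQs. Answer variables are handled by substituting individuals. A UCQ is *rooted* if, in each disjunct, every variable is joined to an individual by a chain of role atoms. A *match* in a set $X$ of ground atoms is a substitution that maps all atoms of some disjunct into $X$.

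**Datalog programs and answer sets.** Programs are function-free and normal, i.e., they have default negation but no disjunction. We write $P\models g$ if $g$ belongs to every answer set of $P$. A constraint $\leftarrow\beta$ abbreviates $z\leftarrow\beta,\mathtt{not}\ z$ for a fresh atom $z$. By grounding and guessing an answer set, deciding $P\models g$ is in coNExpTime. It is in coNP if the non-ground rules are fixed.

## 3 DL Knowledge Bases with Justifiable Exceptions on Skolem Terms

**Syntax.** The following definition includes the normal form of BES.

**Definition 1 (DKB).** A *defeasible knowledge base* (DKB) in normal form is a finite set $\mathcal K=\mathcal T\cup\mathcal A$. The ABox $\mathcal A$ consists of assertions. The *terminology* $\mathcal T$ consists of *strict* axioms in normal form and *defeasible* axioms $\mathrm D(\alpha)$, where $\alpha$ has one of the forms in Table 1.

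All DKBs below are in normal form. Let $N$ be the set of individuals of $\mathcal A$. We assume that $N$ is nonempty and contains the individuals of the query. By adding axioms $A\sqsubseteq A$ and $R\sqsubseteq R$, we also assume that $\mathcal T$ mentions some role name and all predicates of $\mathcal A$ and of the query.

*Table 1. Instances and clashing sets, following BES.*

| $\alpha$ | instance | clashing sets |
|---|---|---|
| $A\sqsubseteq B$ | $A(e)\to B(e)$ | $\{A(e),\neg B(e)\}$ |
| $R\sqsubseteq S$ | $R(e,e')\to S(e,e')$ | $\{R(e,e'),\neg S(e,e')\}$ |
| $\mathrm{Inv}(R,S)$ | $R(e,e')\leftrightarrow S(e',e)$ | $\{R(e,e'),\neg S(e',e)\}$, $\{\neg R(e,e'),S(e',e)\}$ |
| $\mathrm{Irr}(R)$ | $\neg R(e,e)$ | $\{R(e,e)\}$ |

**Semantics.** Fix a countably infinite domain $\Delta\supseteq N$ in which each $a\in N$ denotes itself. A *clashing assumption* is a pair $\langle\alpha,\mathbf e\rangle$, where $\mathrm D(\alpha)\in\mathcal K$ and $\mathbf e$ is a tuple over $\Delta$ of the appropriate length. We also refer to this pair as an instance of $\alpha$. It is *named* if $\mathbf e$ is over $N$.

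**Definition 2 (justification).** Let $\chi$ be a set of clashing assumptions. A *$\chi$-model* is an interpretation on $\Delta$ that satisfies $\mathcal A$, the strict axioms, and all instances of defeasible axioms outside $\chi$. The set $\chi$ is *justified* if it has a model and each of its members has a clashing set that holds in all $\chi$-models. We write $\mathcal K\models Q$ if $Q$ holds in all models of all justified sets.

This is the semantics of BES under unique names, which we call the *element semantics*.

**Definition 3 (term semantics).** Let $\Delta$ be the set of terms built from $N$ and one unary function symbol $f_R$ for each role name $R$ of $\mathcal T$. Read $A\sqsubseteq\exists R$ as $\forall x\,(A(x)\to R(x,f_R(x)))$, and otherwise keep Definition 2. The resulting entailment is written $\mathcal K\models_{sk}Q$.

Terms outside $N$ are *unnamed*.

**Example 1.** Consider the DKB

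$$\begin{gathered}\mathit{Emp}\sqsubseteq\exists\mathit{sup},\quad \exists\mathit{sup}^-\sqsubseteq\mathit{Boss},\quad \mathit{Boss}\sqsubseteq\mathit{Emp},\quad \mathit{Boss}\sqsubseteq\neg\mathit{Hourly},\\ \mathrm D(\mathit{Emp}\sqsubseteq\mathit{Hourly}),\quad \mathit{Emp}(\mathit{alice}).\end{gathered}$$

The term semantics makes an exception for each $f^i_{sup}(\mathit{alice})$ with $i\ge1$, and it entails $\mathit{Hourly}(\mathit{alice})$.

In the element semantics each justified set has a single exception, which may be *alice*. Hence $\mathit{Hourly}(\mathit{alice})$ is not entailed. On the other hand, the only boss must be their own supervisor, so $\exists x\,\mathit{sup}(x,x)$ is entailed, which fails in the term semantics. The two semantics are thus incomparable in general. ◊

An atom over terms is *derivable* if forward chaining obtains it from $\mathcal A$ using all strict and defeasible axioms.

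**Definition 4 (safety).** A DKB is *exception safe* if every derivable atom whose predicate occurs positively in a clashing set of a defeasible axiom has all its arguments in $N$. It is *role safe* if this holds for the defeasible role axioms. It is *quiet* if every set justified in the term semantics contains only named instances.

Exception safety is the hypothesis of BES. Quietness only asks that no unnamed exception actually arises.

**Proposition 1 (agreement).** Every exception safe DKB is quiet, and a quiet DKB has the same justified sets in both semantics. Moreover, for a UCQ $Q$, we have $\mathcal K\models Q$ iff $\mathcal K\models_{sk}Q$ in each of the following cases:

1. $\mathcal K$ is exception safe;
2. $\mathcal K$ is quiet and role safe, and $Q$ has no variables.

**Example 2.** In Example 1, replace $\mathit{Boss}\sqsubseteq\neg\mathit{Hourly}$ by $\mathit{Intern}\sqsubseteq\neg\mathit{Hourly}$, and add $\mathit{Emp}(\mathit{bob})$ and $\mathit{Intern}(\mathit{bob})$. The only exception is *bob*. This DKB is quiet and role safe, although infinitely many Skolem terms reach its defeasible axiom. ◊

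## 4 Semantic Properties

This section concerns the term semantics, which we describe by reachability in a graph of ground atoms.

**The ground graph.** The *depth* $|t|$ of a term is its number of function symbols. The term $u=f_R(t)$ is a *child* of $t$, and its *entry atom* is $e_u=R(t,u)$. Two terms are *linked* if one is a child of the other, or if they are the arguments of a role assertion in $\mathcal A$.

Let $\mathrm{cell}(t)$ be the set of concept atoms on $t$. For linked $t,u$, let $\mathrm{cell}(t,u)$ be the set of all atoms $R(t,u)$ and $R(u,t)$. A special atom $\bot$ forms a cell of its own. Let $V$ be the union of all cells.

For $p\in V$, every ground implication $p\to q$ between atoms that is given by an axiom is an *arc*. It is strict or defeasible according to that axiom. An instance of Inv gives two arcs, and $\mathrm D(\mathrm{Irr}(R))$ gives the defeasible arcs $R(a,a)\to\bot$. Arcs from different instances are regarded as distinct.

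A *clash* is one of the following sets:

- $\{A(t),B(t)\}$, for an axiom $A\sqsubseteq\neg B$;
- $\{R(t,u),S(t,u)\}$, for an axiom $\mathrm{Dis}(R,S)$;
- $\{R(a,a)\}$, for a strict axiom $\mathrm{Irr}(R)$;
- $\{\bot\}$.

Every clash lies within one cell. All ground axioms are Horn. Hence $\chi$ has a model iff the closure of $\mathcal A$ under the strict arcs and the arcs of instances outside $\chi$ contains no clash. In that case the closure is the least $\chi$-model.

For a child $u$ of $t$, let $L_u\subseteq V$ consist of the atoms other than $\bot$ whose terms are all $u$ or descendants of $u$. Put $W_u=\mathrm{cell}(t,u)\cup L_u$. Let $V_k$ consist of $\bot$ and the atoms with *all* terms of depth at most $k$. Let $U_k$ consist of $\bot$ and the atoms with *some* term of depth at most $k$. Inspection of the axiom forms gives two facts.

**(F1)** No arc leaves $L_u$, and an arc entering $L_u$ leads from $\mathrm{cell}(t,u)$ to $\mathrm{cell}(u)$. An arc leaving $W_u$ ends in $\mathrm{cell}(t)$. An arc entering $W_u$ is strict and leads from $\mathrm{cell}(t)$ to $e_u$.

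**(F2)** We have $V_k\subseteq U_k\subseteq V_{k+1}$, and $V\setminus U_k$ is the disjoint union of the $L_u$ with $|u|=k+1$. Hence $U_k$ is closed under predecessors.

For unnamed $u$, write $A\,\#_s\,B$ if the atoms reachable from $\{A(u),B(u)\}$ along strict arcs contain a clash. Write $A\,\#_d\,B$ if this holds along arbitrary arcs. Neither relation depends on $u$.

These relations say that $A\sqsubseteq\neg B$ follows classically from the strict axioms, respectively from all axioms read as strict. Irreflexivity plays no part here, as $L_u$ contains no atom $R(v,v)$. Both relations are therefore computable from $\mathcal T$ in polynomial time by classical DL-Lite$_\mathcal{R}$ reasoning (Calvanese et al. 2007). Since a clash has at most two atoms, we obtain:

**(F3)** Let $u$ be unnamed and $\Gamma\subseteq\mathrm{cell}(u)$. The closure of $\Gamma$ under strict arcs contains a clash iff $A\,\#_s\,B$ for some $A(u),B(u)\in\Gamma$, possibly equal. The same holds for arbitrary arcs and $\#_d$.

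**Definition 5 (extension).** A set $X\subseteq V$ is *admissible* if it contains $\mathcal A$, is closed under strict arcs, contains no clash, and each of its atoms is reachable from $\mathcal A$ by a path inside $X$.

The *frontier* $\partial X$ is the set of targets of arcs that leave $X$. For $q\notin X$, let $\mathrm{reach}_X(q)$ be the set of atoms reachable from $q$ by paths avoiding $X$, including $q$ itself. The atom $q$ is *blocked in $X$* if $X\cup\mathrm{reach}_X(q)$ contains a clash.

An *extension* is an admissible set in which all frontier atoms are blocked.

**Proposition 2 (characterization).** The least model of a justified set is an extension. Conversely, the instances violated by an extension $X$ form a justified set with least model $X$. Hence $\mathcal K\models_{sk}Q$ iff every extension has a match for $Q$.

*Proof.* Let $\chi$ be justified, with least model $X$. Then $X$ is admissible. Let $p\to q$ leave $X$, so that its instance belongs to $\chi$. Every arc leaving $Y=X\cup\mathrm{reach}_X(q)$ also leaves $X$. If $Y$ had no clash, it would therefore be a $\chi$-model. As $p,q\in Y$, it would satisfy the instance, contrary to justification. Thus $q$ is blocked.

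Conversely, let $X$ be an extension and $\chi$ the set of instances it violates. If an arc has both ends inside $X$, or both ends outside $X$, then its instance is not in $\chi$. The first case shows that every $\chi$-model contains $X$, so $X$ is the least one.

Each instance in $\chi$ has an arc $p\to q$ leaving $X$, and $p$ holds in all $\chi$-models. If $q=\bot$, then $\{p\}$ is the required clashing set. Otherwise, the second case shows that a $\chi$-model containing $q$ would contain $X\cup\mathrm{reach}_X(q)$, and hence a clash. So $\{p,\neg q\}$ holds in all $\chi$-models.

The last claim follows because UCQs are monotone. □

The next lemma shows that it suffices to justify exceptions near the ABox. The remaining ones can be corrected without changing that part of the model.

**Lemma 1 (completion).** Let $U\subseteq V$ be closed under predecessors. Let $Y$ be admissible, with all atoms of $\partial Y\cap U$ blocked. Then there is an extension $X\supseteq Y$ such that $X\cap U=Y\cap U$ and every arc leaving $X$ also leaves $Y$.

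*Proof.* For a set $M$ of defeasible arcs, let $\mathrm{cl}(M)$ be the closure of $\mathcal A$ under $M$ and the strict arcs. Let $M_0$ consist of the defeasible arcs that do not leave $Y$, so $\mathrm{cl}(M_0)=Y$. Paths and clashes are finite. By Zorn's lemma there is thus a maximal $M\supseteq M_0$ such that $X=\mathrm{cl}(M)$ has no clash. The set $X$ is admissible. Arcs leaving $X$ are not in $M_0$, so they leave $Y$.

Let $p\to q$ leave $X$. The set $X\cup\mathrm{reach}_X(q)$ is closed under this arc, $M$ and the strict arcs. By maximality of $M$ it contains a clash. Hence $X$ is an extension.

Suppose that $X\setminus Y$ meets $U$. A path inside $X$ from $\mathcal A$ to such an atom lies in $U$. Its first atom $q$ outside $Y$ belongs to $\partial Y\cap U$ and is therefore blocked in $Y$. Every arc starting outside $Y$ is strict or in $M_0$. Thus $X\supseteq Y\cup\mathrm{reach}_Y(q)$ contains a clash, a contradiction. □

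For $q\ne\bot$, let $\mathrm{core}(q)$ be the union of the cell of $q$ and the sets $\mathrm{cell}(t)$ for the terms $t$ of $q$. For $X\subseteq V$, let $X_q$ consist of $X\cap\mathrm{core}(q)$ together with the entry atoms that are successors of its concept atoms. Thus $X_q$ is determined by at most three cells of $X$.

**Lemma 2 (locality).** Let $X$ be admissible and $q\in\partial X\setminus\{\bot\}$. Let $Z$ be the union of $\mathrm{core}(q)$, $\{\bot\}$, and all $W_v$ such that $v$ is a child of a term of $q$ and $X\cap W_v=\emptyset$. Then $X_q\subseteq X$, and for every $H$ with $X_q\subseteq H\subseteq X$:

1. $\mathrm{reach}_H(q)=\mathrm{reach}_X(q)\subseteq Z$;
2. $q$ is blocked in $H$ iff it is blocked in $X$.

*Proof.* Closure under strict arcs gives $X_q\subseteq X$. Since $X\cap Z\subseteq\mathrm{core}(q)$, the sets $H$ and $X$ agree on $Z$.

By (F1), an arc leaving $Z$ ends in some $e_v$, where $v$ is a child of a term $t$ of $q$ and $X$ meets $W_v$. A path inside $X$ from $\mathcal A$ into $W_v$ uses an arc from $X\cap\mathrm{cell}(t)$ to $e_v$. Hence $e_v\in X_q\subseteq H$. Paths from $q$ that avoid $H$ therefore stay in $Z$, which proves (1).

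Neither $H$ nor $X$ contains a clash. A clash witnessing that $q$ is blocked thus meets $\mathrm{reach}_X(q)$. It lies within one cell, and so within $Z$, where $H$ and $X$ agree. This proves (2). □

## 5 Datalog Translation for DL-Lite$_\mathcal{R}$ DKBs

The program of BES represents all successors created by an existential axiom by one auxiliary constant. We cannot reuse this device, even for exception safe DKBs.

**Example 3.** The knowledge base $\{A(a),\ A\sqsubseteq\exists R,\ \exists R^-\sqsubseteq A,\ \mathrm{Irr}(R)\}$ is satisfiable and exception safe. After normalization, the rules printed in BES derive `tripled(aux,R,aux)` by (pdlr-supex) and its strong negation by (pdlr-irr). The program has no answer set, so Theorem 3 of BES needs a repair. Our proofs do not rely on it. ◊

**Translation rules overview.** For each $k\ge0$ we define a program $\Pi_k$ that depends only on $k$ and has size polynomial in $k$. It builds the ground graph on $V_{k+2}$, guesses exceptions there, and checks justification on $U_k$. The relations $\#_s$ and $\#_d$ replace the graph below depth $k+2$.

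*Input facts.* As in BES, $I(\mathcal K)$ contains `nom(a)`, `cls(A)` and `rol(R)` for the vocabulary, and `insta(a,A)` and `triplea(a,R,b)` for the assertions. It has one fact for each axiom:

- `subClass`, `supNot`, `subEx`, `supEx`, `subRole`, `dis`, `inv`, `irr` encode the eight strict forms, in the order of Section 2;
- `def_subclass`, `def_subr`, `def_inv`, `def_irr` encode the forms of Table 1.

Facts for `supNot`, `dis`, `inv` and `def_inv` are included in both argument orders. We add `disj_s(A,B)` if $A\,\#_s\,B$, and `disj_d(A,B)` if $A\,\#_d\,B$.

*Term rules.* The term $f_{R_j}(\cdots f_{R_1}(a))$ is coded by the tuple $(a,R_1,\dots,R_j,\circ,\dots,\circ)$ of length $k+3$, where $\circ$ is a fresh constant. For $0\le j\le k+2$, let $\mathbf t_j=(x,r_1,\dots,r_j,\circ,\dots,\circ)$. From the body $\mathtt{nom}(x),\mathtt{rol}(r_1),\dots,\mathtt{rol}(r_j)$ we derive:

- $\mathtt{term}(\mathbf t_j)$;
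- $\mathtt{shallow}(\mathbf t_j)$, if $j\le k$;
- $\mathtt{leaf}(\mathbf t_j)$, if $j=k+2$;
- $\mathtt{child}(\mathbf t_{j-1},r_j,\mathbf t_j)$, if $j\ge1$.

*Graph rules.* Below, `t,u` are tuples of variables that code terms, and `x,y,A,B,R,S` are single variables. We write `<x>` for $(x,\circ,\dots,\circ)$. Atoms are coded by the tuples `A[t]` $=(A,t,t)$ and `R[t,u]` $=(R,t,u)$, and `⊥` by a tuple of $\circ$'s.

```
link(t,u)           ← child(t,R,u).
link(<x>,<y>)       ← triplea(x,R,y).
link(u,t)           ← link(t,u).
fact(A[<x>])        ← insta(x,A).
fact(R[<x>,<y>])    ← triplea(x,R,y).

str(A[t],B[t])      ← subClass(A,B), term(t).
str(R[t,u],A[t])    ← subEx(R,A), link(t,u).
str(A[t],R[t,u])    ← supEx(A,R), child(t,R,u).
str(R[t,u],S[t,u])  ← subRole(R,S), link(t,u).
str(R[t,u],S[u,t])  ← inv(R,S), link(t,u).

dfl(A[t],B[t])      ← def_subclass(A,B), term(t).
dfl(R[t,u],S[t,u])  ← def_subr(R,S), link(t,u).
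dfl(R[t,u],S[u,t])  ← def_inv(R,S), link(t,u).
dfl(R[t,t],⊥)       ← def_irr(R), link(t,t).

clash(A[t],B[t])     ← supNot(A,B), term(t).
clash(R[t,u],S[t,u]) ← dis(R,S), link(t,u).
clash(R[t,t],R[t,t]) ← irr(R), link(t,t).
clash(⊥,⊥).

deep_s(A[t],B[t])   ← disj_s(A,B), leaf(t).
deep_d(A[t],B[t])   ← disj_d(A,B), leaf(t).
inner(A[t])         ← cls(A), shallow(t).
inner(R[t,u])       ← rol(R), link(t,u), shallow(t).
inner(R[t,u])       ← rol(R), link(t,u), shallow(u).
```

Thus `str`, `dfl` and `clash` describe the graph induced on $V_{k+2}$, and `inner` describes $U_k\setminus\{\bot\}$.

*Application, overriding and justification rules.* Here `p,p',q` are tuples of variables that code atoms.

```
(1)  holds(p)  ← fact(p).
(2)  holds(q)  ← holds(p), str(p,q).
(3)  holds(q)  ← holds(p), dfl(p,q), not ovr(q).
(4)  ovr(q)    ← holds(p), dfl(p,q), not holds(q).
(5)            ← holds(p), holds(p'), clash(p,p').
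(6)            ← holds(p), holds(p'), deep_s(p,p').

(7)  try(q,q)  ← ovr(q), inner(q).
(8)  try(q,p') ← try(q,p), str(p,p'), not holds(p').
(9)  try(q,p') ← try(q,p), dfl(p,p'), not holds(p').
(10) just(q)   ← try(q,p), clash(p,p'), holds(p').
(11) just(q)   ← try(q,p), clash(p,p'), try(q,p').
(12) just(q)   ← try(q,p), deep_d(p,p'), try(q,p').
(13)           ← ovr(q), inner(q), not just(q).
```

**Translation process.** Each disjunct of a UCQ $Q$ gives a rule with head `goal`. Its body contains a `holds` atom for each query atom and a `shallow` atom for each query variable. The program $P_k(\mathcal K,Q)$ consists of these rules, $\Pi_k$ and $I(\mathcal K)$. It is computable in time polynomial in $|\mathcal K|+|Q|+k$, and the ABox enters only as facts.

**Correctness.** The answer sets represent exactly the restrictions of the extensions to $U_k$.

**Proposition 3.** Let $\mathcal K$ be any DKB and $k\ge0$. A set equals $X\cap U_k$ for some extension $X$ iff it equals $\{p\in U_k\mid\mathtt{holds}(p)\in M\}$ for some answer set $M$ of $\Pi_k\cup I(\mathcal K)$.

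It remains to choose $k$. Let $s$ be the number of concept and role names of $\mathcal T$. Let $n\ge1$ bound the number of variables in each disjunct of $Q$.

**Theorem 1 (main result).** Let $\mathcal K$ be any DKB in normal form and $Q$ a UCQ. Then

$$\mathcal K\models_{sk}Q\quad\text{iff}\quad P_k(\mathcal K,Q)\models\mathtt{goal}$$

in each of the following cases:

- (a) $Q$ has no variables and $k\ge0$;
- (b) $Q$ is rooted and $k\ge n$;
- (c) $\mathcal K$ is exception safe and $k\ge s+n+1$;
- (d) $k\ge4^{s(s+1)^n}+n$.

None of these bounds depends on the ABox. By (a), the single program $\Pi_0$ decides instance checking under the term semantics for all DKBs, even when a model needs infinitely many exceptions.

Together with Proposition 1, the theorem gives the following result for the unchanged semantics of BES.

**Corollary 1.** If $\mathcal K$ is exception safe, then for every UCQ $Q$,

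$$\mathcal K\models Q\quad\text{iff}\quad P_{s+n+1}(\mathcal K,Q)\models\mathtt{goal},$$

and this normal program is computable in polynomial time. If $Q$ has no variables, then $P_0(\mathcal K,Q)$ suffices, and $\mathcal K$ need only be quiet and role safe.

## 6 Complexity of Reasoning Problems

### 6.1 Entailment Checking

Under the term semantics, dropping exception safety does not make instance checking harder, and it does not raise data complexity.

**Theorem 2.** For arbitrary DKBs, deciding $\mathcal K\models_{sk}Q$ is coNP-complete for UCQs without variables. It is also coNP-complete in data complexity for arbitrary UCQs.

*Proof.* By Theorem 1(a) and (d), both problems reduce to programs whose non-ground rules are fixed. BES (Theorem 5) show that instance checking for exception safe DKBs is coNP-hard in data complexity, by a reduction that does not use their translation. Proposition 1 transfers this bound. □

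### 6.2 Conjunctive Query Answering

A single unrooted variable can inspect the whole tree of Skolem terms, and this raises the combined complexity.

**Theorem 3.** For arbitrary DKBs and UCQs, deciding $\mathcal K\models_{sk}Q$ is:

1. ExpTime-complete if each disjunct has at most $n$ variables, for any fixed $n\ge1$, with hardness already for $Q=\exists x\,A(x)$;
2. coNExpTime-complete for rooted UCQs;
3. 2ExpTime-complete in general.

The case distinction in Theorem 1 is therefore needed. A fixed program with polynomial-time computable input facts cannot handle $\exists x\,A(x)$ unless coNP = ExpTime. No polynomial-time translation into normal programs can handle all UCQs unless coNExpTime = 2ExpTime.

## 7 Related Work

The closest work is BES, from which we take the normal form, clashing sets, justification, exception safety and the input encoding. BES also prove that CQ answering for exception safe DKBs is $\Pi^p_2$-complete, without giving an encoding, and they sketch an encoding for boundedly many unnamed exceptions. Rules (7)–(13) perform a proof by contradiction, in the spirit of the test environments of Bozzato et al. (2018).

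Instantiating defaults with Skolem terms goes back to Reiter (1980), and maximal consistent sets of such instances to Poole (1988). Baader and Hollunder (1995) show that Skolemization makes default conclusions depend on syntax, and that it can make Reiter's defaults undecidable over a decidable description logic. The term semantics shares the dependence on syntax, since $A\sqsubseteq\exists R$ creates a witness even if a named one exists.

Eiter et al. (2016) study repairs that remove instances of existential rules, and BES attribute the use of Skolem terms in exceptions to that work. We do not claim that their semantics coincides with ours, and we use none of their complexity bounds.

Gottlob et al. (2021) decide query answering for Skolemized guarded rules under stable models. There the conditions that prevent a rule from firing are written in its body. Here they are given by a consistency test over an infinite theory, which Lemma 2 makes local.

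The windows in Appendix A.3 are a form of the standard mosaic or knot technique (see, e.g., Eiter and Šimkus 2010). For classical DL-Lite, polynomial Datalog rewritings of CQs are due to Gottlob and Schwentick (2012).

Lutz et al. (2023) study CQs under circumscription, where concept names are minimized over domain elements. Casini and Straccia (2026) study CQs for DL-Lite with defeasible concept inclusions under rational closure. Both use semantics different from those considered here.

## 8 Conclusion

We extended ASP reasoning for exception safe DL-Lite$_\mathcal{R}$ knowledge bases from instance checking to all UCQs. When exceptions refer to Skolem terms, the same translation is complete without any safety condition, and we determined the exact complexity of query entailment. For the element semantics, our translation results are limited to the classes in Corollary 1.

The depth in Theorem 1(d) is doubly exponential. It would be useful to find further classes of terminologies for which a small depth suffices, and to extend the translation to hierarchies of contexts.

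## Appendix A. Proofs of Main Results

### A.1 Agreement of the Two Semantics

*Proof of Proposition 1.* In the term semantics, each member of a justified set has a clashing set whose positive atom holds in the least model. That atom is derivable, so exception safety implies quietness.

Now let $\mathcal K$ be quiet. For a set $\chi$ of named instances, let $X_\chi$ be the closure of $\mathcal A$ under the strict arcs and the arcs of *named* instances outside $\chi$. We speak of element models and term models according to the semantics, and make three observations.

(i) Let $\mathcal I$ be an element model of an arbitrary $\chi$, and let $\chi_N$ be the named part of $\chi$. Put $h(a)=a$. Let $h(f_R(t))$ be an $R$-successor of $h(t)$ if there is one, and arbitrary otherwise. By induction along paths, $h$ maps each atom of $X_{\chi_N}$ to an atom true in $\mathcal I$. In particular, $X_{\chi_N}$ has no clash.

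(ii) If $\chi$ is named and $X_\chi$ has no clash, then $\chi$ has a term model. Indeed, Lemma 1 with $U=\emptyset$ gives an extension $X$ such that all arcs leaving $X$ also leave $X_\chi$. The instances violated by $X$ are named, by Proposition 2 and quietness. A named instance with an arc leaving $X_\chi$ belongs to $\chi$. So $X$ is a $\chi$-model.

(iii) For named $\chi$, a bijection between the two domains that fixes $N$ turns every term model into an element model.

Thus a named set has a term model iff it has an element model. Moreover, if $\chi$ has an element model, then so does $\chi_N$.

In either semantics, a justified set is minimal among the sets that have a model, since all its models violate all its members. By quietness and the preceding paragraph, every justified set in either semantics is therefore a minimal named set having a model.

Conversely, let $\chi$ be such a set. By minimality, every $\chi$-model in either semantics violates every member of $\chi$. Except for Inv, this says that the clashing set holds. For an instance of Inv, the least term model contains exactly one of its two atoms, say $p$. A path from $\mathcal A$ to a role atom over $N$ stays in the cell of that atom, so $p\in X_\chi$. By (i), $p$ holds in all $\chi$-models of both kinds, and so the other atom fails in all of them. Hence $\chi$ is justified in both semantics.

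By (iii), $\mathcal K\models Q$ now implies $\mathcal K\models_{sk}Q$. For the converse, let $\chi$ be justified with least term model $X$, and take a match for $Q$ in $X$.

In case 1, no defeasible arc of an unnamed instance starts at a derivable atom, so $X=X_\chi$. In case 2, the match lies in $U_0$. The defeasible arcs of unnamed instances within $U_0$ come from role axioms, so they do not start at derivable atoms. By (F2), $X\cap U_0=X_\chi\cap U_0$.

In both cases the match lies in $X_\chi$, and (i) carries it into every element model of $\chi$. □

### A.2 Translation Correctness

*Proof of Proposition 3.* Call $H\subseteq V_{k+2}$ a *candidate* if it contains $\mathcal A$, is closed under the strict arcs within $V_{k+2}$, and each of its atoms is reachable from $\mathcal A$ inside $H$.

Consider rules (1)–(4) over the graph facts. In any answer set, `holds` describes a candidate $H$ and `ovr` describes $\partial H\cap V_{k+2}$. Conversely, interpret `holds` and `ovr` in this way for a candidate $H$. The reduct derives no `holds` atom outside $H$. It derives all of $H$, since paths inside $H$ avoid $\partial H$, and then it derives exactly the chosen `ovr` atoms. So these answer sets correspond bijectively to the candidates. Rules (7)–(12) are stratified on top of them, and the other rules are constraints.

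*Claim.* Let $H$ be a candidate, and let $Y\supseteq H$ be admissible with $Y\cap U_{k+1}=H\cap U_{k+1}$. Then constraint (13) is satisfied iff all atoms of $\partial Y\cap U_k$ are blocked in $Y$.

By (F2), $\partial Y\cap U_k=\partial H\cap U_k$. The atom $\bot$ is always blocked. So let $q\neq\bot$ belong to this set. We show that `just(q)` is derived iff $q$ is blocked in $Y$.

The terms of $q$ have depth at most $k+1$, so $Y_q\subseteq Y\cap U_{k+1}\subseteq H$. Put $E=\mathrm{reach}_H(q)$. By Lemma 2, $q$ is blocked in $Y$ iff $H\cup E$ contains a clash. Any such clash meets $E$.

The atoms $p$ with `try(q,p)` form the set $E'\subseteq E$ of atoms reachable from $q$ inside $V_{k+2}\setminus H$. By (F2), $E'$ contains $E\cap U_{k+1}$ and all successors of these atoms outside $H$. Thus rules (10) and (11) fire only if $H\cup E$ has a clash, and they detect every such clash within $U_{k+1}$.

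Any other clash lies in some $L_u$ with $|u|=k+2$. Suppose that $E$ meets $L_u$. Since $L_u$ is disjoint from $\mathrm{core}(q)$, Lemma 2 shows that it meets some $W_v$ with $|v|\le k+2$ and $Y\cap W_v=\emptyset$. Then $L_u\subseteq W_v$, so $Y\cap L_u=\emptyset$. By (F1), $E\cap L_u$ is therefore the closure of $E'\cap\mathrm{cell}(u)$ under all arcs. By (F3), it contains a clash iff rule (12) fires at $u$. This proves the claim.

*From answer sets to extensions.* Let $H$ come from an answer set, and let $Y$ be its closure under all strict arcs. By (F2), $Y$ and $H$ agree on $U_{k+1}$. By (F1), for $|u|=k+2$ the set $Y\cap L_u$ is the strict closure of $H\cap\mathrm{cell}(u)$. Constraints (5) and (6), with (F3), show that $Y$ has no clash. So $Y$ is admissible. The claim and Lemma 1 give an extension that agrees with $H$ on $U_k$.

*From extensions to answer sets.* Let $X$ be an extension. Let $H$ consist of the atoms reachable from $\mathcal A$ inside $X\cap V_{k+2}$. Then $H$ is a candidate, and by (F2) it agrees with $X$ on $U_{k+1}$. Constraints (5) and (6) hold because $X$ is closed under strict arcs and has no clash. Constraint (13) holds by the claim with $Y=X$. □

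### A.3 Bounds on the Depth

Partition $V$ into *regions*. One region is $U_0$. For each unnamed $u$, the region $O_u$ is the union of $\mathrm{cell}(u)$ and the sets $\mathrm{cell}(u,v)$ for the children $v$ of $u$. No arc enters $U_0$. Every arc entering $O_u$ starts in $\mathrm{cell}(t,u)$, where $t$ is the parent of $u$.

A set $X\subseteq V$ is *correct on a region* $O$ if the following hold.

- (C1) $X\cap O$ has no clash. It contains $\mathcal A\cap O$ and all atoms of $O$ that are targets of strict arcs from $X$.
- (C2) If $O=U_0$, each atom of $X\cap O$ is reachable from $\mathcal A$ inside $X\cap O$. If $O=O_u$, each such atom is reachable from $X\cap\mathrm{cell}(t,u)$ inside $X\cap(\mathrm{cell}(t,u)\cup O)$.
- (C3) Every $q\in\partial X\cap O$ other than $\bot$ is blocked in $X_q$.

Conditions (C1) and (C2) hold on all regions iff $X$ is admissible. One direction follows by induction on the depth. For the other, take a path inside $X$ from $\mathcal A$ into $O_u$ and consider its last entry into $O_u$. By Lemma 2, it follows that *$X$ is an extension iff it is correct on all regions*.

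The *label* $\lambda_X(u)$ of an unnamed term $u$ records its concept names in $X$ and the roles in $X$ between $u$ and its parent, with their directions. There are at most $4^s$ labels.

For a word $\sigma=R_1\cdots R_j$ of role names, put $u\sigma=f_{R_j}(\cdots f_{R_1}(u))$. A *window* is a map from the words of length at most $n$ to labels. The window of $X$ at $u$ is $\sigma\mapsto\lambda_X(u\sigma)$. There are at most $4^{s(s+1)^n}$ windows.

Correctness on $U_0$ depends only on $X\cap V_1$. Since $n\ge1$, correctness on $O_u$ depends only on the window at $u$. It does not depend on $u$ itself, because the graph on $L_u$ and the arcs entering it are the same for all unnamed $u$, up to renaming.

Call a window *good for $Q$* if a set $X$ with this window at $u$ is correct on $O_u$ and has no match for $Q$ in $X\cap L_u\cap V_{|u|+n}$. Call a set $\Omega$ of windows *closed* if, for each $\pi\in\Omega$ and role name $R$, some $\pi'\in\Omega$ satisfies $\pi'(\sigma)=\pi(R\sigma)$ for all $\sigma$ of length less than $n$.

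A CQ is *connected* if its atoms cannot be split into two nonempty sets without a common variable. A CQ has a match iff each of its connected components has one.

**Lemma 3.** Let all disjuncts of $Q$ be connected. Some extension has no match for $Q$ iff there is a set $T\subseteq V_{n+1}$ such that:

- $T$ is correct on $U_0$;
- $T$ has no match for $Q$;
- the windows of $T$ at depth $1$ belong to a closed set of windows that are good for $Q$.

*Proof.* Given such an extension $X$, take $T=X\cap V_{n+1}$ and the set of all windows of $X$.

Conversely, assign a window $\pi_u$ from the closed set to every unnamed $u$. At depth $1$ use the windows of $T$, and continue downwards by closedness. Let $X$ agree with $T$ on $V_0$, and give each unnamed $u$ the label $\pi_u(\varepsilon)$. Induction on the length of $\sigma$ gives $\lambda_X(u\sigma)=\pi_u(\sigma)$ for all $\sigma$ of length at most $n$. So $X$ has window $\pi_u$ at $u$, and $X\cap V_{n+1}=T$. Hence $X$ is correct on all regions and is an extension.

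Consider a match of a connected disjunct in $X$. If it uses a term from $N$, it lies in $V_n$, and thus in $T$. Otherwise it lies in $L_u\cap V_{|u|+n}$, where $u$ is its term of least depth. Both cases are excluded by assumption. □

*Proof of Theorem 1.* By Proposition 3, $P_k(\mathcal K,Q)\models\mathtt{goal}$ iff every extension has a match for $Q$ within $V_k$. By Proposition 2 this implies $\mathcal K\models_{sk}Q$, for every $k$. In cases (a) and (b), every match lies in $V_k$, so the converse holds too.

For (c) and (d), let $X$ be an extension with no match in $X\cap V_k$. Suppose that $X$ has at most $m$ distinct windows and that $k\ge m+n$. We construct an extension with no match at all.

From each disjunct of $Q$, choose a connected component that has no match in $X\cap V_k$. Let $Q'$ be the union of these components. Let $\Omega_d$ be the set of windows of $X$ at depths $1,\dots,d$. These sets are nonempty and increasing, so $\Omega_d=\Omega_{d+1}$ for some $d\le m$.

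The set $\Omega_d$ is then closed. Its windows are good for $Q'$, because $d+n\le k$. Lemma 3, applied to $Q'$ and $T=X\cap V_{n+1}$, gives an extension with no match for $Q'$, and hence none for $Q$.

Case (d) follows with $m=4^{s(s+1)^n}$.

In case (c), no defeasible arc starts in $X\cap W_u$, for any unnamed $u$. By (F1), $X\cap W_u$ is either empty or the set of atoms reachable from $e_u$ by strict arcs inside $W_u$. In the latter case, the window at $u$ is determined by the outermost function symbol of $u$. So we may take $m=s+1$. □

### A.4 Conjunctive Query Answering

*Proof of Theorem 3.*

**Upper bounds.** Membership in (2) follows from Theorem 1(b), since the program has polynomial size.

For (1) and (3), note that $\mathcal K\not\models_{sk}Q$ iff the condition of Lemma 3 holds for some choice $Q'$ of one component from each disjunct. For each of the at most $2^{|Q|}$ choices, list the good windows. Repeatedly delete a window that lacks a suitable $\pi'$ for some role name. What remains is the greatest closed set of good windows. Then try all sets $T\subseteq V_{n+1}$.

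Correctness can be checked in time polynomial in the size of $\mathcal K$ and of the window or the set $T$. Only (C3) involves an infinite set. Let $v$ be a child of a term of $q$ that is not itself a term of $q$. A path from $q$ avoiding $X_q$ can enter $W_v$ only if $e_v\notin X_q$, and then $X_q\cap W_v=\emptyset$. So it suffices to follow such paths as far as $\mathrm{cell}(v)$ and then apply (F3).

There are $2^{|\mathcal K|^{O(n)}}$ windows and sets $T$, and a match in each can be sought by trying $|\mathcal K|^{O(n^2)}$ substitutions per disjunct. The total time is $2^{O(|Q|)+|\mathcal K|^{O(n)}}$, which gives both upper bounds.

**Lower bounds.** Consider $\mathcal{ALCI}$ knowledge bases $\mathcal O$ with ABox $\{C_0(a)\}$ and with a TBox that is empty or of the form $\{\top\sqsubseteq C_T\}$. We use the following known results.

- Satisfiability of $\mathcal O$ is ExpTime-hard (Schild 1991).
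- CQ entailment from $\mathcal O$ is 2ExpTime-hard. For rooted CQs it is coNExpTime-hard, even if the TBox is empty (Lutz 2007).

Write all concepts in negation normal form, with $\top$ and $\bot$ expressed through a concept name. Let ${\sim}C$ be the negation normal form of $\neg C$. Let $\mathcal C$ be the closure of $\{C_0,C_T\}$ under subconcepts and $\sim$. For each $C\in\mathcal C$ take a concept name $[C]$, where $[A]=A$ for concept names and $[C]$ is fresh otherwise.

The DKB $\mathcal K_{\mathcal O}$ contains $\mathit{Node}(a)$, $[C_0](a)$ and $\exists G^-\sqsubseteq\mathit{Node}$. If the TBox is nonempty, it contains $\mathit{Node}\sqsubseteq[C_T]$. For $C\in\mathcal C$ it contains the following axioms, where $\rho$ is a role name or an inverse role.

| form of $C$ | axioms |
|---|---|
| any | $\mathrm D(\mathit{Node}\sqsubseteq[C])$, $\ [C]\sqsubseteq\neg[{\sim}C]$ |
| $C_1\sqcap C_2$ | $[C]\sqsubseteq[C_1]$, $\ [C]\sqsubseteq[C_2]$ |
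| $\exists\rho.C_1$ | $[C]\sqsubseteq\exists G_C$, $\ G_C\sqsubseteq G$, $\ G_C\sqsubseteq\rho$, $\ \exists G_C^-\sqsubseteq[C_1]$ |
| $C_1\sqcup C_2$ | $\mathrm D([C]\sqsubseteq E_C)$, $\ E_C\sqsubseteq\neg[C_1]$, $\ E_C\sqsubseteq\neg[C_2]$, $\ E_C\sqsubseteq\mathit{Bad}$ |
| $\forall\rho.C_1$ | $\mathrm D(\rho\sqsubseteq F_C)$, $\ \exists F_C\sqsubseteq\neg[{\sim}C]$, $\ \exists F_C^-\sqsubseteq\neg[C_1]$, $\ \exists F_C\sqsubseteq\mathit{Bad}$ |

*From models to extensions.* Let $\mathcal J$ be a model of $\mathcal O$. Define a partial map $h$ on terms by $h(a)=a^{\mathcal J}$ and the following step. Whenever $h(t)\in C^{\mathcal J}$ for some $C=\exists\rho.C_1$ in $\mathcal C$, let $h(f_{G_C}(t))$ be a witness.

Let $X$ be the strict closure of the atoms $\mathit{Node}(t)$ and $[C](t)$, for all $t$ in the domain of $h$ and all $C\in\mathcal C$ with $h(t)\in C^{\mathcal J}$. This closure adds only role atoms, none of them for a role $F_C$. The set $X$ is admissible, and $h$ maps its atoms over the vocabulary of $\mathcal O$ to atoms true in $\mathcal J$. Each frontier atom is blocked:

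- for $[C](t)$, we have $[{\sim}C](t)\in X$;
- for $E_C(t)$, we have $[C](t)\in X$, so $[C_1](t)$ or $[C_2](t)$ is in $X$;
- for $F_C(t,u)$, we have $(h(t),h(u))\in\rho^{\mathcal J}$, so $[{\sim}C](t)$ or $[C_1](u)$ is in $X$.

Thus $X$ is an extension without *Bad* atoms. If a CQ over the vocabulary of $\mathcal O$ fails in $\mathcal J$, it has no match in $X$.

*From extensions to models.* Let $X$ be an extension. Every term occurring in $X$ is reached from $a$ by a chain of $G$-atoms and satisfies *Node*. Let $\mathcal J$ be the interpretation that $X$ defines on these terms, and let $\mathrm{rk}(C)$ be the quantifier depth of $C$. We show by induction on $C$:

> If $[C](t)\in X$, and $X$ contains no $\mathit{Bad}(u)$ with $|u|\le|t|+\mathrm{rk}(C)$, then $t\in C^{\mathcal J}$.

Literals, conjunctions and existential restrictions follow from the strict axioms.

For $C=C_1\sqcup C_2$, we have $E_C(t)\notin X$, since $\mathit{Bad}(t)\notin X$. So $E_C(t)$ is in the frontier and is blocked. It reaches only itself and $\mathit{Bad}(t)$. Hence $[C_1](t)$ or $[C_2](t)$ is in $X$, and the induction hypothesis applies.

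For $C=\forall\rho.C_1$, let $(t,u)\in\rho^{\mathcal J}$. In the same way $F_C(t,u)$ is blocked, which requires $[{\sim}C](t)\in X$ or $[C_1](u)\in X$. The former clashes with $[C](t)$. So the latter holds, and the induction hypothesis applies because $|u|\le|t|+1$.

*The reductions.* The two directions show that $\mathcal O$ is unsatisfiable iff $\mathcal K_{\mathcal O}\models_{sk}\exists x\,\mathit{Bad}(x)$. They also show, for a CQ $Q_0$ over the vocabulary of $\mathcal O$, that

$$\mathcal O\models Q_0\quad\text{iff}\quad\mathcal K_{\mathcal O}\models_{sk}Q_0\vee\exists x\,\mathit{Bad}(x).$$

This proves hardness in (1) and (3).

If the TBox is empty, then $\mathcal J$ is a model of $\mathcal O$ as soon as $X$ has no *Bad* atom of depth at most $\mathrm{rk}(C_0)$. We may then replace $\exists x\,\mathit{Bad}(x)$ by the rooted UCQ

$$\mathit{Bad}(a)\ \vee\bigvee_{1\le j\le\mathrm{rk}(C_0)}\exists x_1\cdots x_j\,\bigl(G(a,x_1)\wedge\dots\wedge G(x_{j-1},x_j)\wedge\mathit{Bad}(x_j)\bigr).$$

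For rooted $Q_0$ the resulting query is rooted, which proves hardness in (2). □
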